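# Exact Conditions for Relaxation-Free Safe Control of Fully Actuated Lagrangian Systems with a Prescribed Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a prescribed Control Lyapunov Function (CLF) can be combined with Control Barrier Functions (CBFs) in a quadratic program (QP) without relaxation variables. The system is fully actuated, has at least two degrees of freedom and unbounded inputs, and must stay in a bounded open region. The CLF is smooth, exponentially stabilizing and strongly convex in the velocity. Barbosa, Lindemann, Dimarogonas and Tumova state that, for quadratic CLFs and ellipsoids, suitable gains always make such a QP feasible. We give a counterexample and replace the statement by an exact one. The initial states that admit a strictly compatible CBF, with decay faster than a given rate, form the interior of the set on which the CLF reaches a minimax threshold defined on the configuration space. If the region is the interior of its closure, all states qualify exactly when the velocity field that minimizes the CLF leaves the region invariant. A single QP is then feasible at every safe position and every velocity. For quadratic CLFs and ellipsoids, this condition is a linear matrix inequality.

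## I. INTRODUCTION

A robot can execute a path plan by solving one reach-avoid problem per edge, each inside an obstacle-free region. Convergence is then encoded by a CLF, safety by a CBF, and the input is computed from a QP [2]. The two constraints may conflict. The usual remedy is to relax the CLF constraint, which forfeits the convergence guarantee.

Barbosa, Lindemann, Dimarogonas and Tumova [1] proposed to avoid relaxation for fully actuated Lagrangian systems. Their main theorem takes a quadratic CLF and a higher-order CBF [3], [4] built from an ellipsoid. It asserts that the QP is feasible for a suitable choice of comparison functions. The choice depends on the initial state, and Lipschitz continuity of the controller is assumed. The theorem does not hold as stated: Section V gives admissible planar data for which no choice works.

Several later works address compatibility. The closest sufficient condition is safe backstepping [5]. It starts from a velocity field that is both safe and stabilizing, and builds a matching CLF and CBF. The resulting safe set restricts the velocity to a neighborhood of that field. In [6], compatibility of a given pair is checked by optimization inside a motion planner, and [7] verifies and synthesizes pairs by convex programming. Converse results [8], [9] produce certificates from safe stabilizability, with the Lyapunov function free to be chosen, while [10] merges a given pair into one function. Necessary and sufficient conditions for safe stabilizing linear feedback appear in [11]. Feasibility of the barrier constraints of second-order systems is treated in [12]–[14].

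We keep the CLF fixed, as [1] does, and ask from which states *any* barrier can be compatible with it. To our knowledge, this question is not answered in these works. We assume full actuation, unbounded inputs, dimension $n\ge2$, a bounded open safe region, and a smooth exponentially stabilizing CLF $V$ that is strongly convex in the velocity. Our results are the following.

1. For each decay rate $\lambda$ below that of the CLF, the states that admit a strictly compatible barrier with a faster rate are exactly the interior of $\{V(p,v)\ge E_\lambda(p)\}$. Here $E_\lambda$ is the value of a first-order path problem (Theorem 1). The region need not be convex or smooth.
2. If the region is the interior of its closure, all states qualify if and only if the field $k(p)=\arg\min_vV(p,v)$ leaves it invariant. The premise of safe backstepping is therefore necessary for covering all states. When it holds, one QP covers all velocities (Theorem 2).
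3. For any number of constraints that are affine or have independent active gradients, the same condition decides whether the barriers of [1] can be tuned for every initial state (Theorem 3).
4. For quadratic CLFs we obtain a matrix test, a sharp bound on the threshold, and all CLFs that work for every ellipsoid (Corollary 1). Path plans through convex regions can be executed from rest even if the test fails (Corollary 2).

Continuity of the QP controller is proved, and the guarantees hold for every closed-loop solution.

## II. PRELIMINARIES

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. The interior, closure and boundary of a set $\Omega$ are $\operatorname{Int}\Omega$, $\overline\Omega$ and $\partial\Omega$. Proofs are collected in the appendix.

We consider the system

$$\dot p=v,\qquad \dot v=f(x)+g(x)u,\qquad x=(p,v)\in\mathbb R^n\times\mathbb R^n,\tag{1}$$

with $n\ge2$, $u\in\mathbb R^n$, $f,g$ locally Lipschitz, and $g(x)$ invertible. Choosing $u$ is equivalent to choosing the acceleration $a=f+gu$. For a function $B(x)$ we write $\dot B(x,a)=\nabla_pB\cdot v+\nabla_vB\cdot a$. Open-loop accelerations are locally integrable.

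### A. Path Plan

A path plan is a sequence of configurations $\mathbf x_0,\dots,\mathbf x_N$, together with bounded open obstacle-free regions $\Omega_i$ that contain $\mathbf x_{i-1}$ and $\mathbf x_i$. Until Section IV-E we treat one edge and place its goal at the origin. Thus $\Omega\subset\mathbb R^n$ is bounded and open, $0\in\Omega$, and $\mathcal X:=\Omega\times\mathbb R^n$.

### B. Control Lyapunov Functions

**Assumption 1.** The function $V:\mathbb R^{2n}\to\mathbb R$ is smooth, $V(0)=0$, and for some $\mu>0$ we have $V(x)\ge\frac\mu2|x|^2$ and $\nabla_v^2V\succeq\mu I$. With

$$k(p):=\arg\min_vV(p,v),\qquad V_0(p):=V(p,k(p)),$$

there is $\lambda_0>0$ such that

$$\nabla V_0\cdot k\le-\lambda_0V_0\quad\text{on }\mathbb R^n.\tag{2}$$

The field $k$ is smooth by the implicit function theorem, and $k(0)=0$. The input drops out of $\dot V$ exactly when $v=k(p)$, and there $\dot V=\nabla V_0\cdot k$. Hence (2) is the usual condition for an exponentially stabilizing CLF. We set

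$$s:=v-k(p),\qquad c_\Omega:=\inf_{p\notin\Omega}V_0(p)>0,$$

so that $\{V<c_\Omega\}\subset\mathcal X$.

### C. Control Barrier Functions

A smooth barrier $b$ contributes the constraint $\dot b\ge-\kappa b$, with $\kappa>0$. For a position constraint $h(p)\ge0$, the higher-order construction used in [1] sets $h'=\nabla h\cdot v+\alpha(h)$ and imposes $\dot h'\ge-\alpha'(h')$. Here $\alpha$ and $\alpha'$ are two extended class $\mathcal K$ functions, and $\alpha$ is differentiable. Primes do not denote derivatives.

## III. PROBLEM FORMULATION

Given barriers $b_1,\dots,b_m$, a rate $\lambda$ and a gain $\kappa$, the control law is

$$\begin{aligned}u(x)=\arg\min_u\ &\tfrac12(u-u_{\rm nom}(x))^TH(x)(u-u_{\rm nom}(x))\\ \text{s.t. }\ &\dot V\le-\lambda V,\qquad \dot b_j\ge-\kappa b_j,\quad j=1,\dots,m.\end{aligned}\tag{3}$$

The maps $H\succ0$ and $u_{\rm nom}$ are continuous, and $f(0)+g(0)u_{\rm nom}(0)=0$. The cost has no effect on feasibility. We call (3) *strictly feasible* at $x$ if some input satisfies all its constraints strictly.

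**Definition 1.** Let $\lambda\in[0,\lambda_0)$. A state $x^0\in\mathcal X$ is *$\lambda$-certifiable* if there are a rate $\lambda'\in(\lambda,\lambda_0)$ and a smooth $b:\mathbb R^{2n}\to\mathbb R$ such that:

- $\mathcal S=\{b\ge0\}$ is a compact subset of $\mathcal X$, with $b(x^0)>0$ and $b(0)>0$;
- the QP (3), with barrier $b$, rate $\lambda'$ and $\kappa=1$, is strictly feasible on $\mathcal S\setminus\{0\}$.

**Problem 1.** Given $V$ and $\Omega$, find the $\lambda$-certifiable states. Decide when they fill $\mathcal X$, and in that case find one QP that is valid on all of $\mathcal X$.

## IV. SOLUTION

The idea is to read the current value $c$ of the CLF as a constraint on velocities. At position $p$, the velocities that do not raise $V$ above $c$ form the convex set $\{v:V(p,v)\le c\}$ around $k(p)$. By moving the velocity quickly along the boundary of this set, the system can realize any point of the set on average, while $V$ decreases at a prescribed rate. A large value of $V$ thus gives freedom to steer, and a small value forces the system to follow $k$.

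### A. Valid CLFs and QP

The first lemma is a form of integrator backstepping. The second is a standard argument of parametric optimization (see [15]), completed at the origin.

**Lemma 1.** Under Assumption 1 there is a smooth $a_0:\mathbb R^{2n}\to\mathbb R^n$ with $a_0(0)=0$ such that $\dot V(x,a_0-\rho s)\le-\lambda_0V(x)$ for all $x$ and all $\rho\ge0$.

**Lemma 2.** Let Assumption 1 hold, $\lambda\in(0,\lambda_0)$ and $\kappa>0$. Let the $b_j$ be smooth on an open set containing $0$, with $b_j(0)>0$. Let $\mathcal F$ consist of the origin and the states where (3) is strictly feasible. Then $\mathcal F$ is open and $u$ is continuous on $\mathcal F$. Closed-loop solutions exist from every point of $\mathcal F$, and each of them satisfies, while it remains in $\mathcal F$,

$$V(x(t))\le e^{-\lambda t}V(x(0)),\qquad b_j(x(t))\ge e^{-\kappa t}b_j(x(0)).\tag{4}$$

In the setting of Definition 1, every closed-loop solution from $\mathcal S$ therefore stays in $\mathcal S$, exists for all $t\ge0$, and converges exponentially.

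### B. Deriving a CBF from a Path

For $p\in\Omega$ and $\lambda\in[0,\lambda_0)$, define the *threshold*

$$E_\lambda(p):=\inf_{T,q}\ \operatorname*{ess\,sup}_{0\le t\le T}\ e^{\lambda t}V(q(t),\dot q(t)).\tag{5}$$

The infimum runs over $T>0$ and Lipschitz paths $q:[0,T]\to\Omega$ from $p$ to $0$, and is $+\infty$ if there are none. These paths have no prescribed initial velocity, and $V$ need not be monotone along them. Letting $t\downarrow0$ shows that $E_\lambda\ge V_0$.

In the next three lemmas, Assumption 1 holds and $\lambda\in[0,\lambda_0)$.

**Lemma 3.** Let $q:[0,\infty)\to\Omega$ be locally Lipschitz, with $q(t)\to0$ and $e^{\lambda t}V(q,\dot q)\le E$ almost everywhere. Then $E_\lambda(q(0))\le E$.

A *$\lambda$-arc* is a Lipschitz curve $x:[0,T]\to\mathcal X\setminus\{0\}$ such that $\dot p=v$, $V(x(T))<c_\Omega$, and $\frac{d}{dt}V\le-\lambda_1V$ almost everywhere for some $\lambda_1>\lambda$.

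**Lemma 4.** If $V(p^0,v^0)>E_\lambda(p^0)$, there is a $\lambda$-arc starting at $(p^0,v^0)$.

**Lemma 5.** The initial state of a $\lambda$-arc is $\lambda$-certifiable.

**Theorem 1.** Consider (1) with $n\ge2$ and unbounded inputs, a bounded open set $\Omega\ni0$, and $V$ satisfying Assumption 1. For $\lambda\in[0,\lambda_0)$ let

$$\mathcal M_\lambda:=\{(p,v)\in\mathcal X:\ V(p,v)\ge E_\lambda(p)\}.$$

(i) The set of $\lambda$-certifiable states is exactly $\operatorname{Int}\mathcal M_\lambda$. It contains every state with $V(p,v)>E_\lambda(p)$.

(ii) From a state in $\mathcal X\setminus\mathcal M_\lambda$, no input produces a trajectory that stays in $\mathcal X$, converges to $0$, and satisfies $V(x(t))\le e^{-\lambda t}V(x(0))$ for all $t\ge0$.

By (ii), nonsmooth barriers, time-varying barriers and hybrid controllers cannot help below the threshold.

**Remark 1.** If $\Omega$ is connected, slow traversal of any path gives $E_0\le\max_{p\in\overline\Omega}V(p,0)$. All states of sufficiently large speed are then $0$-certifiable, whatever the obstacles.

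### C. Deriving CBFs from Geometric Constraints

We call $h_1,\dots,h_m$ an *admissible family* if these functions are smooth and positive on $\Omega$, $\min_jh_j(p)\to0$ as $p\to\partial\Omega$, and for some $\gamma_0\ge0$

$$\nabla h_j\cdot k\ge-\gamma_0h_j\quad\text{on }\Omega,\qquad j=1,\dots,m.\tag{6}$$

To such a family we associate the barriers

$$b_j(p,v):=h_j(p)\exp\Big(-\tfrac12\big(\nabla h_j(p)\cdot(v-k(p))\big)^2\Big),\tag{7}$$

which are positive on all of $\mathcal X$. The function $-\log b_j$ is a logarithmic barrier plus a velocity penalty, an idea familiar from [16], [17]. Centering the penalty at $k$, in the spirit of [5], lets one damping direction serve all constraints.

**Theorem 2.** In the setting of Theorem 1, suppose that $\Omega=\operatorname{Int}\overline\Omega$, and fix $\lambda\in(0,\lambda_0)$. The following are equivalent.

(a) $\Omega$ is forward invariant for $\dot p=k(p)$.

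(b) From each state of a dense subset of $\mathcal X$, some input keeps $p(t)\in\overline\Omega$ and $V(x(t))\le V(x(0))$ for all $t\ge0$.

(c) Every state of $\mathcal X$ is $\lambda$-certifiable.

(d) There is one QP (3) of rate $\lambda$ that is strictly feasible on $\mathcal X\setminus\{0\}$, has a continuous solution on $\mathcal X$, and whose closed-loop solutions from $\mathcal X$ all exist and remain in $\mathcal X$ for $t\ge0$.

If these conditions hold, an admissible family exists. Statement (d) then holds with the barriers (7), for any admissible family and any $\kappa>\gamma_0$.

We next return to the higher-order barriers of [1].

**Assumption 2.** There are smooth functions $h_j$ on $\mathbb R^n$ such that $\Omega=\{h_j>0\ \forall j\}$ and $\mathcal C:=\{h_j\ge0\ \forall j\}$ is compact. Either all $h_j$ are affine, or at each point of $\mathcal C$ the gradients of the vanishing $h_j$ are linearly independent.

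For $\gamma,c>0$ put

$$h_j':=\nabla h_j\cdot v+\gamma h_j,\qquad \Sigma_{\gamma,c}:=\{x:\ p\in\mathcal C,\ V\le c,\ h_j'\ge0\ \forall j\}.$$

Every state of $\mathcal X$ lies in $\Sigma_{\gamma,c}$ once $\gamma$ and $c$ are large.

**Theorem 3.** In the setting of Theorem 1, let Assumption 2 hold and fix $\lambda\in(0,\lambda_0)$. Then $\Omega=\operatorname{Int}\overline\Omega$, and (a)–(d) are equivalent to the following statement.

(e) There is $\gamma_0\ge0$ such that, for all $\gamma>\gamma_0$ and $c>0$, the QP (3) with $b_j=h'_j$ is strictly feasible on $\Sigma_{\gamma,c}\setminus\{0\}$ for all sufficiently large $\kappa$.

In that case $\Sigma_{\gamma,c}$ is forward invariant for the closed loop, and the $h_j$ form an admissible family.

Statement (e) gives the conclusion of [1, Thm. 1] with linear $\alpha,\alpha'$, exponential decay and any number of constraints. If (a) fails, then (b) fails too. There is then a nonempty open set of initial states from which no tuning gives a safe trajectory with nonincreasing $V$.

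### D. Quadratic CLFs and Ellipsoids

With the sign convention of [1], let

$$V=\tfrac12p^TP_1p-p^TP_2v+\tfrac12v^TP_3v,\qquad \begin{bmatrix}P_1&P_2\\P_2^T&P_3\end{bmatrix}\succ0,\qquad P_2+P_2^T\prec0.\tag{8}$$

Set $K=-P_3^{-1}P_2^T$ and $S=P_1-P_2P_3^{-1}P_2^T$. Then

$$V=\tfrac12p^TSp+\tfrac12(v+Kp)^TP_3(v+Kp),\qquad k(p)=-Kp.$$

Assumption 1 holds exactly when $SK+K^TS\succ0$, that is, when $V$ is a CLF. For $p\ne0$ define

$$R(p):=\min_{\theta\in\mathbb R}V(p,-\theta p)=\frac12\left(p^TP_1p-\frac{(p^TP_2p)^2}{p^TP_3p}\right).$$

**Corollary 1.** In the setting of Theorem 1, let $V$ be a CLF of the form (8).

(i) If $\Omega$ is star-shaped about $0$, then $E_0(p)\le R(p)$ for $p\ne0$, and every rest state in $\mathcal X$ is $0$-certifiable.

(ii) For $p\neq0$, the supremum of $E_0(p)$ over all open ellipsoids containing $0$ and $p$ equals $R(p)$.

(iii) Let $\Omega=\{h>0\}$ with $h=1-(p-p_c)^TA(p-p_c)$ and $A\succ0$. Then (a)–(e) hold if and only if, for some $\gamma_0\ge0$,

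$$\begin{bmatrix}AK+K^TA-\gamma_0A&AKp_c\\p_c^TK^TA&\gamma_0\end{bmatrix}\succeq0.\tag{9}$$

Any such $\gamma_0$ satisfies (6).

(iv) Conditions (a)–(e) hold for every open ellipsoid containing $0$ if and only if $P_2=-\theta P_3$ for some $\theta>0$.

### E. Switching Mechanism

On edge $i$ we use the CLF $V(p-\mathbf x_i,v)$.

**Corollary 2.** Consider (1), a CLF of the form (8), and a path plan with convex regions $\Omega_i$.

(i) There are $N$ QPs of the form (3) and a switching rule such that every solution from $(\mathbf x_0,0)$ stays in the current region, reaches the last edge in finite time, and converges exponentially to $(\mathbf x_N,0)$.

(ii) Suppose that $P_2=-\theta P_3$ and that each $\Omega_i$ is the set where finitely many smooth concave functions are positive. Then the same holds from every state in $\Omega_1\times\mathbb R^n$, with the barriers (7), any $\lambda\in(0,2\theta)$ and any $\kappa>\theta$. The switch to edge $i+1$ may be made at any time at which $p\in\Omega_{i+1}$, regardless of the velocity.

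### F. Discussion

For a quadratic CLF, the best constant in (2) is the largest $\lambda_0$ with $SK+K^TS\succeq\lambda_0S$. No larger rate is feasible throughout a neighborhood of the goal, even without obstacles, because the input has no effect on $\dot V$ when $v=-Kp$. Under (a), Theorem 2 attains every positive rate below this limit.

Unbounded inputs, which [1] also allows, are essential to our sufficiency statements. The barrier of Theorem 1 depends on the initial state and is defined through a flow, and the motion behind it may oscillate rapidly. The barriers of Theorems 2 and 3 are explicit once the $h_j$ are known. We prove continuity of the QP controller, and do not claim Lipschitz continuity or uniqueness of closed-loop solutions.

## V. CASE STUDIES

Both examples are planar, use $\dot v=a$, and are solved exactly.

**An ellipse on which no tuning works.** Take $p_c=0$ and

$$P_1=\operatorname{diag}(2,10),\quad P_2=-\operatorname{diag}(1,3),\quad P_3=I,\quad A=\begin{bmatrix}19&-17\\-17&16\end{bmatrix}.$$

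Then $K=\operatorname{diag}(1,3)$, $S=I$ and $A\succ0$, so the data meet the hypotheses of [1, Thm. 1]. Consider

$$p=(1,1),\qquad v=-\tfrac75(1,2),\qquad w:=Ap=(2,-1).$$

Here $h=0$ and $w\cdot v=0$, so $h'=0$ for every $\alpha$. This state is thus an admissible initial state in that theorem. For all $\alpha,\alpha'$ the barrier constraint reads

$$w\cdot a\le-v^TAv=-\tfrac{147}{5}.$$

Since $s=v+Kp=-w/5$, it forces

$$\dot V=p\cdot v+s\cdot(a+Kv)=-\tfrac{133}{25}-\tfrac15\,w\cdot a\ \ge\ \tfrac{14}{25}>0.$$

The QP is therefore infeasible for every $\alpha,\alpha'$ and every required decrease of $V$.

The failure is not confined to the boundary. At this $p$ we have $\nabla h\cdot k=-2$, so (a) fails. By Theorem 2, a nonempty open set of states in $\mathcal X$ admits no safe trajectory with nonincreasing $V$. Nevertheless, by Corollary 1(i), every rest state inside the ellipse admits a compatible barrier.

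**A goal behind a wall.** Let $V=\frac12|p|^2+\frac12|v+p|^2$. In polar coordinates, let $\Omega$ be the open disc of radius $2$ without the obstacle $\{\frac12\le r\le1,\ |\varphi|\le1\}$. We claim that

$$E_0(p)=1\qquad\text{for }1<r<\sqrt2,\quad|\varphi|<\tfrac12.$$

For the upper bound, follow $\dot q=-q$ to radius $1+\varepsilon$, move slowly along that circle to $\varphi=\pi$, and follow $\dot q=-q$ again. Lemma 3 gives $E_0(p)\le1$ in the limit.

For the lower bound, suppose that $V\le E<1$ along a path to the goal. While its radius $\sigma$ is at least $1$, the velocity lies in the disc with center $-q$ and radius $\sqrt{2E-\sigma^2}<1$. Hence $\sigma$ strictly decreases, and before $\sigma$ reaches $1$ the angle changes by at most

$$\int_1^{\sqrt2}\sqrt{\frac{2-\sigma^2}{2\sigma^2-2}}\,\frac{d\sigma}{\sigma}=\frac{\pi(\sqrt2-1)}{2\sqrt2}<\frac12.$$

The path hits the obstacle, which proves the claim. By Theorem 1, a state at such a position is $0$-certifiable if and only if $|v+p|^2>2-|p|^2$.

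## VI. CONCLUSION

For fully actuated systems with $n\ge2$, unbounded inputs and a CLF satisfying Assumption 1, we identified the initial states from which the CLF can be enforced together with a barrier and without relaxation. On regions that are the interior of their closure, all states qualify exactly when the CLF's minimizing velocity field is safe, and one QP then suffices. Bounded inputs, underactuation and efficient computation of the threshold are left for future work.

## APPENDIX

We use the following classical results.

- **Relaxation** (Filippov–Ważewski [18]). Let $q:[0,T]\to\mathbb R^n$ be Lipschitz, and let $\Phi(t,p,\omega)$ be smooth for $(t,p)$ near the graph of $q$ and $\omega\in\mathbb S^{n-1}$. If $\dot q\in\operatorname{conv}\Phi(t,q,\mathbb S^{n-1})$ almost everywhere, then $q$ is a uniform limit of solutions of $\dot p=\Phi(t,p,\omega(t))$, $p(0)=q(0)$, with measurable $\omega$.
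- **Nagumo's theorem** [18]. A closed set $\mathcal C$ is forward invariant for a locally Lipschitz field $k$ if $\operatorname{dist}(p+tk(p),\mathcal C)=o(t)$ as $t\downarrow0$, for every $p\in\mathcal C$.
- **Kurzweil's converse theorem** [19, Thm. 4.17]. Let a locally Lipschitz field $k$ on a domain have an asymptotically stable equilibrium. On its region of attraction there is a smooth $U\ge0$ with compact sublevel sets and $\nabla U\cdot k\le0$.
- **Finsler's lemma**, non-strict form [20]. If $F,G$ are quadratic forms, $G$ is indefinite, and $F\ge0$ on $\{G=0\}$, then $F+\gamma G\ge0$ for some real $\gamma$.
- **Hoffman's bound** [21]. The distance to the solution set of a consistent finite system of affine inequalities is at most a constant times the largest violation.

*Proof of Lemma 1.* Put $\psi=\nabla_pV\cdot v+\lambda_0V$ and

$$G(x)=\int_0^1\nabla_v^2V(p,k+ts)\,dt,\qquad \ell(x)=\int_0^1\nabla_v\psi(p,k+ts)\,dt.$$

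Then $G\succeq\mu I$, $\nabla_vV=Gs$ and $\psi(p,v)=\psi(p,k)+\ell\cdot s$. By (2), $\psi(p,k)\le0$. With $a_0=-G^{-1}\ell$,

$$\dot V(x,a_0-\rho s)+\lambda_0V=\psi(p,k)-\rho\,s^TGs\le0.$$

Since $\nabla\psi(0)=0$, we have $a_0(0)=0$. ∎

*Proof of Lemma 2.* Strict feasibility is an open condition. Near the origin, $a_0$ satisfies the barrier constraints strictly, because $\dot b_j(0,0)=0<\kappa b_j(0)$. It satisfies the CLF constraint strictly for $x\neq0$. Thus $\mathcal F$ is open. The minimizer exists and is unique on $\mathcal F$.

Let $x_i\to x\in\mathcal F\setminus\{0\}$. Any strictly feasible input at $x$ is feasible at $x_i$ for large $i$. Hence $u(x_i)$ is bounded, and each limit point is feasible at $x$ and costs no more than any strictly feasible input. Such inputs are dense in the feasible set, so every limit point equals $u(x)$.

As $x\to0$, the feasible input $g^{-1}(a_0-f)$ has cost tending to zero. Therefore $u(x)\to u_{\rm nom}(0)=u(0)$. Peano's theorem gives solutions, and integrating the constraints gives (4). ∎

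*Proof of Lemma 3.* By continuity, $V_0(q(t))\le Ee^{-\lambda t}$ for all $t$. If $E=0$, then $q(0)=0$ and the constant path suffices.

Otherwise choose $T$ with $V_0(q(T))<c_\Omega$. Replace $q$ on $[T,T']$ by the solution of $\dot q=k(q)$. By (2), this piece stays in $\Omega$ and satisfies

$$e^{\lambda t}V(q,\dot q)=e^{\lambda t}V_0(q)\le Ee^{-(\lambda_0-\lambda)(t-T)}.$$

Then join $q(T')$ to $0$ by a segment traversed in unit time. For large $T'$ the segment lies in $\Omega$. On it, $V\le C|q(T')|^2\le(2C/\mu)V_0(q(T'))$, with $C$ independent of $T'$. The supremum of $e^{\lambda t}V$ on the segment thus tends to zero as $T'\to\infty$, and is eventually below $E$. ∎

*Proof of Lemma 4.* Let $c_0=V(p^0,v^0)$. Choose a path $q$ on $[0,T_1]$ as in (5), with $e^{\lambda t}V(q,\dot q)\le c_1<c_0$. Choose $\lambda_1>\lambda$ so close to $\lambda$ that

$$c(t):=c_0e^{-\lambda_1t}>c_1e^{-\lambda t}\quad\text{on }[0,T_1].$$

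Extend $q$ by zero up to a time $T$ with $c(T)<c_\Omega$. Then $V(q,\dot q)\le c(t)$ almost everywhere, and $V_0(q(t))<c(t)$ everywhere on $[0,T]$.

For $V_0(p)<c(t)$ and $\omega\in\mathbb S^{n-1}$, strong convexity gives a unique $r>0$ with $V(p,k(p)+r\omega)=c(t)$. The derivative of the left side in $r$ is positive, so

$$\Phi(t,p,\omega):=k(p)+r\omega$$

is smooth. The set $\Phi(t,p,\mathbb S^{n-1})$ is the boundary of the compact convex set $\{v:V(p,v)\le c(t)\}$. Hence $\dot q\in\operatorname{conv}\Phi(t,q,\mathbb S^{n-1})$.

Fix a closed tube around the graph of $q$ on which $p\in\Omega$ and $V_0(p)<c(t)$. By relaxation, some measurable $\omega$ keeps the solution of $\dot p=\Phi(t,p,\omega)$, $p(0)=p^0$, strictly inside the tube. By Gronwall's inequality, this persists under small $L^1$ changes of $\omega$.

Since $c_0>E_\lambda(p^0)\ge V_0(p^0)$, the vector $s^0=v^0-k(p^0)$ is nonzero. Approximate $\omega$ by a sphere-valued step function with first value $s^0/|s^0|$. As $n\ge2$, consecutive values can be joined by great-circle arcs on short time intervals. We may therefore take $\omega$ Lipschitz, with $\omega(0)=s^0/|s^0|$.

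Now $v(t)=\Phi(t,p(t),\omega(t))$ is Lipschitz, $v(0)=v^0$, and $V(p(t),v(t))=c(t)$. This is a $\lambda$-arc. ∎

*Proof of Lemma 5.* Let $x^0$ be the initial state, and fix $\lambda<\lambda'<\lambda_2<\min\{\lambda_1,\lambda_0\}$.

*Step 1: a smooth arc.* Extend the bounded acceleration $a=\dot v$ by reflection at $0$ and $T$, and mollify it at scale $\delta$. Integrate the result $a_\delta$ from $x^0$ to obtain $x_\delta$. Then $x_\delta\to x$ uniformly. Each $a_\delta(t)$ is an average of values $a(t')$ with $|t'-t|\le\delta$. Since $\dot V(x,a)$ is continuous and affine in $a$, uniformly on $[0,T]$,

$$\dot V(x_\delta,a_\delta)+\lambda_2V(x_\delta)\le-(\lambda_1-\lambda_2)\min_tV(x(t))+o(1).$$

For small $\delta$, the curve $x_\delta$ lies in $\mathcal X\setminus\{0\}$ and ends in $\{V<c_\Omega\}$. We may thus assume that the arc is smooth and satisfies $\frac d{dt}V<-\lambda_2V$ on an open interval containing $[0,T]$.

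*Step 2: a feedback.* Let $\tau$ be the smooth inverse of $t\mapsto V(x(t))$, and put $a_1(x)=a(\tau(V(x)))$. This feedback reproduces the arc and satisfies $\dot V(x,a_1)<-\lambda_2V$ on a neighborhood of it. Take a smooth $\chi$ with values in $[0,1]$, compactly supported in that neighborhood and equal to $1$ on the arc. Then

$$\bar a=\chi a_1+(1-\chi)a_0$$

is smooth and gives $\dot V\le-\lambda_2V$ on $\mathbb R^{2n}$. Let $\phi_t$ be its forward complete flow. The orbit of $x^0$ follows the arc and then stays in $\{V<c_\Omega\}$. Its closure $\Gamma$ is a compact subset of $\mathcal X$ that contains $0$.

*Step 3: a barrier.* We use a trajectory integral of the kind familiar from converse Lyapunov theory. Take a smooth $\eta\ge0$ that vanishes near $\Gamma$ and equals $1$ outside $\mathcal X$. Set

$$J(x)=\int_0^\infty\eta(\phi_t(x))\,dt.$$

Locally uniformly in $x$, the integrand vanishes after a finite time. Hence $J$ is smooth and $\dot J(x,\bar a)=-\eta(x)$. Moreover $J(x^0)=J(0)=0$, and $J>0$ outside $\mathcal X$.

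Let $c=V(x^0)+1$. Choose $L>0$ with $LJ>c$ on the compact set $\{V\le c\}\setminus\mathcal X$, and put

$$b=c-V-LJ.$$

Then $\mathcal S=\{b\ge0\}$ is a compact subset of $\mathcal X$, $b(x^0)=1$ and $b(0)=c$. On $\mathcal S\setminus\{0\}$, the acceleration $\bar a$ gives $\dot V<-\lambda'V$ and $\dot b\ge\lambda_2V>0\ge-b$. ∎

*Proof of Theorem 1.* Part (ii) is Lemma 3, applied to $q(t)=p(t)$ and $E=V(x(0))$. By Lemmas 4 and 5, every state with $V>E_\lambda$ is $\lambda$-certifiable.

Suppose that $x^0$ is $\lambda$-certifiable with barrier $b$. By Lemma 2, every state in the open set $\{b>0\}$ has a trajectory of the kind described in (ii). Thus $\{b>0\}\subset\mathcal M_\lambda$, and $x^0\in\operatorname{Int}\mathcal M_\lambda$.

Conversely, let $x^0\in\operatorname{Int}\mathcal M_\lambda$. There are three cases.

If $x^0=0$, take $b=c_\Omega/2-V$ and use $a_0$.

If $v^0\ne k(p^0)$, move $v^0$ slightly toward $k(p^0)$. This strictly lowers $V$ and keeps the state in $\mathcal M_\lambda$. Hence $V(x^0)>E_\lambda(p^0)$, and $x^0$ is $\lambda$-certifiable.

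If $v^0=k(p^0)$ and $p^0\ne0$, apply a constant acceleration $a\ne Dk(p^0)v^0$. At time zero, $\dot V\le-\lambda_0V<0$ and $\dot s\ne0$. Fix $\lambda_1\in(\lambda,\lambda_0)$. For small $t_1>0$, the trajectory on $[0,t_1]$ lies in $\operatorname{Int}\mathcal M_\lambda\setminus\{0\}$, satisfies $\dot V\le-\lambda_1V$, and has $s(t_1)\neq0$. By the previous case and Lemma 4, a $\lambda$-arc starts at $x(t_1)$. The concatenation is a $\lambda$-arc from $x^0$, and Lemma 5 applies. ∎

*Proof of Theorem 2.* **(a)⇒(c).** Lemma 3, applied to the solutions of $\dot q=k(q)$, gives $E_\lambda=V_0$. Thus $\mathcal M_\lambda=\mathcal X$, which is open, and Theorem 1 applies.

**(c)⇒(b) and (d)⇒(b).** Use the closed-loop solutions.

**(b)⇒(a).** Let $L$ bound $|v|$ on $\{V\le1+\max_{\overline\Omega}V_0\}$, as well as the Lipschitz constants of $V_0$ and $k$ on a ball containing $\overline\Omega$. Fix $\bar p\in\Omega$. Take states $x_i=(p_i,v_i)\to(\bar p,k(\bar p))$ from the dense set, so that $\varepsilon_i:=V(x_i)-V_0(p_i)\to0$. For large $i$, the trajectory given by (b) satisfies

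$$\tfrac\mu2|s(t)|^2\le V(x(t))-V_0(p(t))\le\varepsilon_i+V_0(p_i)-V_0(p(t))\le\varepsilon_i+L^2t.$$

Integrating $\dot p=k(p)+s$ gives

$$|p(t)-p_i-tk(p_i)|\le t\sqrt{2(\varepsilon_i+L^2t)/\mu}+L^2t^2.$$

Since $p(t)\in\overline\Omega$, letting $i\to\infty$ yields

$$\operatorname{dist}(\bar p+tk(\bar p),\overline\Omega)\le L\sqrt{2/\mu}\;t^{3/2}+L^2t^2.$$

This bound extends by continuity to $\bar p\in\overline\Omega$. By Nagumo's theorem, $\overline\Omega$ is forward invariant for $k$. The field $k$ is forward complete by (2), and its time-$t$ map is open. That map therefore sends $\Omega$ into $\operatorname{Int}\overline\Omega=\Omega$.

**(a)⇒(d).** Every solution of $\dot p=k(p)$ from $\Omega$ stays in $\Omega$ and tends to $0$. So $\Omega$ is connected and is the region of attraction of $k$ restricted to $\Omega$. Kurzweil's theorem provides $U$, and $h_1=e^{-U}$ is an admissible family with $\gamma_0=0$.

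Now take any admissible family and any $\kappa>\gamma_0$. Put $\varepsilon=\kappa-\gamma_0$, $z_j=\nabla h_j\cdot s$, and

$$d_j=v^T\nabla^2h_j\,s+\nabla h_j\cdot(a_0-Dk\,v),\qquad \rho=\frac1{2\varepsilon}\sum_{j=1}^m\Big(\frac1{h_j}-d_j\Big)^2.$$

Under $a=a_0-\rho s$ we have $\dot h_j=\nabla h_j\cdot k+z_j$ and $\dot z_j=d_j-\rho z_j$. With $y_j=z_j(1/h_j-d_j)$, inequality (6) gives

$$\frac{\dot b_j}{b_j}=\frac{\dot h_j}{h_j}-z_j\dot z_j\ge-\gamma_0+y_j+\frac{y_j^2}{2\varepsilon}\ge-\gamma_0-\frac\varepsilon2>-\kappa.$$

Together with Lemma 1, this proves strict feasibility on $\mathcal X\setminus\{0\}$. Lemma 2 then applies with $\mathcal F=\mathcal X$. By (4), every solution is bounded and satisfies $h_j(p(t))\ge b_j(x(t))\ge e^{-\kappa t}b_j(x(0))>0$. On bounded time intervals it therefore stays in a compact subset of $\mathcal X$, so it extends to all $t\ge0$. ∎

*Proof of Theorem 3.* At each $p\in\mathcal C$ there is a vector $\xi$ with $\nabla h_j\cdot\xi>0$ for all $j$ such that $h_j(p)=0$. This follows from linear independence, or by taking $\xi=-p$ in the affine case. Moving along $\pm\xi$ shows that $\mathcal C=\overline\Omega$ and $\Omega=\operatorname{Int}\mathcal C$.

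**(e)⇒(b).** By (4), a solution from $\Sigma_{\gamma,c}$ keeps $V\le c$ and $h_j'\ge0$. The latter gives $h_j(p(t))\ge e^{-\gamma t}h_j(p(0))$. The solution thus remains in the compact set $\Sigma_{\gamma,c}\subset\mathcal F$ for all time. These sets cover $\mathcal X$.

**(a) implies (6).** Let $Z_j=\mathcal C\cap\{h_j=0\}$. If $Z_j$ is empty, then $h_j$ has a positive minimum on $\mathcal C$, and (6) holds for large $\gamma_0$. Otherwise, for some $L$,

$$\operatorname{dist}(p,Z_j)\le Lh_j(p)\quad\text{on }\mathcal C.$$

In the affine case this is Hoffman's bound. In the other case, near a point of $Z_j$, use the vanishing constraints as part of a coordinate system and set the coordinate $h_j$ to zero. This maps nearby points of $\mathcal C$ into $Z_j$ and moves them by $O(h_j)$. Compactness gives a uniform $L$.

By (a) and continuity, $\mathcal C$ is invariant for $k$, so $\nabla h_j\cdot k\ge0$ on $Z_j$. This function is Lipschitz on $\mathcal C$. Hence (6) holds on $\mathcal C$ for some $\gamma_0$, and the family is admissible.

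**(a)⇒(e).** Fix $\gamma>\gamma_0$, $c>0$ and $x\in\Sigma_{\gamma,c}\setminus\{0\}$. Let $I=\{j:h'_j(x)=0\}$. For $j\in I$,

$$-\nabla h_j\cdot s=\nabla h_j\cdot k+\gamma h_j\ge(\gamma-\gamma_0)h_j.$$

For small $\varepsilon>0$, the direction $\zeta=-s+\varepsilon\xi$ therefore satisfies $\nabla h_j\cdot\zeta>0$ for all $j\in I$. Indeed, the first term is positive if $h_j>0$, while if $h_j=0$ it is nonnegative and the second is positive. Also $\nabla_vV\cdot\zeta\le0$ for small $\varepsilon$, because $\nabla_vV\cdot s\ge\mu|s|^2$, and $\nabla_vV=0$ when $s=0$.

For large $\rho$, the acceleration $a=a_0(x)+\rho\zeta$ thus gives $\dot V<-\lambda V$ and $\dot h_j'>0$ for $j\in I$. A large gain $\kappa_x$ then gives $\dot h'_j+\kappa_xh'_j>0$ for all $j$. These strict inequalities persist near $x$ with the same $a$. Within $\Sigma_{\gamma,c}$ they also persist for all $\kappa\ge\kappa_x$, since $h'_j\ge0$ there. Near the origin, $a_0$ plays the same role, as in Lemma 2. A finite subcover of $\Sigma_{\gamma,c}$ proves (e). ∎

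*Proof of Corollary 1.* (i) The minimum defining $R(p)$ is attained at $\theta=-p^TP_2p/p^TP_3p>0$. The path $q(t)=e^{-\theta t}p$ stays in $\Omega$ and has $V(q,\dot q)=e^{-2\theta t}R(p)$. Lemma 3 gives $E_0(p)\le R(p)<V(p,0)$, and Theorem 1 applies. The origin is certified by $b=c_\Omega/2-V$.

(ii) By (i), the supremum is at most $R(p)$. Fix $E<R(p)$ and let $B(q)=\{v:V(q,v)\le E\}$. If $B(p)$ is empty, then $E_0(p)\ge V_0(p)>E$ for every region.

Otherwise the compact convex set $B(p)$ misses the line $\mathbb Rp$. So there are $\nu\perp p$ and $\beta>0$ with $\nu\cdot v\ge2\beta$ on $B(p)$. By compactness of $\{V\le E\}$, there is $\delta\in(0,|p|)$ with $\nu\cdot v\ge\beta$ on $B(q)$ whenever $|q-p|\le\delta$. Let $L>0$ bound $|v|$ on $\{V\le E\}$.

Any path from $p$ to $0$ with $V\le E$ lasts longer than $\delta/L$ and satisfies $\nu\cdot q(\delta/L)\ge\beta\delta/L$. A sufficiently thin ellipsoid around the segment $[0,p]$ lies in $\{\nu\cdot q<\beta\delta/L\}$. For this ellipsoid, $E_0(p)\ge E$.

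(iii) Consider the quadratic forms

$$F(y,\tau)=2y^TAK(y+\tau p_c),\qquad G(y,\tau)=\tau^2-y^TAy.$$

At $(p-p_c,1)$ they equal $\nabla h\cdot k$ and $h$. Inequality (9) says that $F+\gamma_0G\ge0$, which gives (6) and hence (a).

Conversely, (a) gives $\nabla h\cdot k\ge0$ on $\{h=0\}$. By homogeneity, and since $G(y,0)=0$ forces $y=0$, we get $F\ge0$ on $\{G=0\}$. Finsler's lemma yields (9), and its last diagonal entry gives $\gamma_0\ge0$.

(iv) If $P_2=-\theta P_3$, then $k(p)=-\theta p$, which leaves every convex set containing $0$ invariant. Otherwise $K$ is not a multiple of the identity, since (8) excludes nonpositive multiples. Choose $p\neq0$ that is not an eigenvector of $K$. The unique minimizer $-Kp$ of $V(p,\cdot)$ is then off the line $\mathbb Rp$, so $R(p)>V_0(p)$. By (ii), some ellipsoid has $E_0(p)>V_0(p)$. By Theorem 1, $(p,-Kp)$ is not $0$-certifiable in it, so (c) fails. ∎

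*Proof of Corollary 2.* (i) By Corollary 1(i), the state $(\mathbf x_{i-1},0)$ is $0$-certifiable in $\Omega_i$ for the goal $\mathbf x_i$. Let $b^i$ be a corresponding barrier. Switch from edge $i$ to edge $i+1$ at the first time at which $b^{i+1}\ge0$. On edge $i$ the state stays in $\{b^i\ge0\}$ and converges to $(\mathbf x_i,0)$, where $b^{i+1}>0$. Each switch thus occurs in finite time, and (4) applies on the last edge.

(ii) Place the current goal at $0$. Then $k(p)=-\theta p$, and (2) holds with $\lambda_0=2\theta$. Concavity gives

$$\nabla h_j\cdot k\ge\theta\big(h_j(0)-h_j(p)\big)\ge-\theta h_j(p),$$

so the family is admissible with $\gamma_0=\theta$. By Theorem 2, the QP of edge $i$ is valid on all of $\Omega_i\times\mathbb R^n$. Since $p(t)\to\mathbf x_i\in\Omega_{i+1}$, the position enters $\Omega_{i+1}$ in finite time, and the next QP is valid there for every velocity. ∎
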